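# A short proof of the index-robust error estimate for constrained high-index saddle dynamics on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Zheng proved that the Euler scheme for index-$k$ saddle dynamics on the unit sphere is first-order accurate on finite time intervals. Their constant is independent of $k$ in an averaged norm when the relaxation parameters satisfy $\alpha=\beta\le Q_0/k$ and the step size is small. We give a short, self-contained proof in the same setting: the initial vectors are orthonormal, and the force and the Hessian are bounded and Lipschitz on the sphere. The retraction, the vector transport and the orthonormalization are treated together as one QR factorization, whose effect is read off from a single identity between triangular matrices. The error then obeys one scalar recursion. The argument gives explicit constants, holds for every step size, and needs only $\alpha=\beta\le Q_0/\sqrt k$.

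## 1. Introduction

High-index saddle dynamics [13] computes saddle points of a prescribed Morse index $k$ by evolving a position $x$ together with $k$ orthonormal directions $v_1,\dots,v_k$. It underlies the construction of solution landscapes [12], and Yin, Huang and Zhang [11] extended it to problems with equality constraints. On the unit sphere, each Euler step is followed by three corrections: the position is retracted, the directions are transported to the new tangent space, and the transported directions are orthonormalized. The main task in an error analysis is to control these corrections.

Two kinds of convergence results are available for such schemes. The first concerns the convergence of the iterates to a saddle point [2, 6, 9]. The second, which is our subject, compares the discrete and continuous trajectories on an interval $[0,T]$ in terms of the step size $\tau$. Zhang, Zhang and Zheng proved first-order accuracy without constraints in [14] and on the sphere in [15]. The main result of [15] is the index-robust estimate

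$$
\|x(t_n)-x_n\|+\frac1k\sum_{i=1}^k\|v_i(t_n)-v_{i,n}\|\le Q\tau , \tag{1.1}
$$

with $Q$ independent of $k$, for relaxation parameters $\alpha=\beta\le Q_0/k$ and sufficiently small $\tau$. Their proof bounds the three corrections separately, controls the Gram–Schmidt coefficients by induction over the directions, and solves two coupled error inequalities by a Gronwall lemma with a memory term. To our knowledge, it is the only proof of (1.1) in the literature. The later papers [16, 17] treat other schemes on the sphere, for small $\tau$ and without asserting uniformity in $k$. As noted in [8, Remark 2], Gram–Schmidt is not the nearest-point projection, so the standard results on projection methods do not apply directly.

We prove (1.1) from two short lemmas and one scalar recursion. The position is regarded as one more column of an orthonormal frame, which turns the three corrections into a single QR factorization. For an Euler increment $Z$, the triangular factor satisfies

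$$
R-R^{-\top}=R^{-\top}Z^\top Z .
$$

The left-hand side dominates $R-I$ entry by entry, and the right-hand side is quadratic in $Z$. This bounds all the corrections at once, however large $Z$ is. For orthonormal initial data and under the regularity assumption of [15], we obtain (1.1) for every step size and under the weaker condition $\alpha=\beta\le Q_0/\sqrt k$.

Several ingredients have precedents. Following a standard time step by a QR factorization is a classical way to integrate orthonormal matrix flows; see Dieci, Russell and Van Vleck [1] and Higham [5]. The result closest to our Lemma 2 is due to Jiang, Ma, So and Zhang [7, Lemma A.3]. They start from the same relation $R^\top R=I+Z^\top Z$, follow the QR factors along a segment, and bound the correction in the Frobenius norm by $\frac{\sqrt{10}}2\|Z\|_F^2$. Separating upper and lower triangular parts is a standard device in the perturbation theory of matrix factorizations [10], and normwise comparisons of $R-I$ with $R^\top R-I$ are studied in [3]. None of these results is used below. Our contribution is the direct columnwise argument and the resulting proof of (1.1).

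Section 2 puts the dynamics and the scheme in matrix form, and Section 3 contains the two lemmas. Section 4 derives an error bound with explicit dependence on the index, from which Section 5 deduces the index-robust estimate. Section 6 closes with some remarks.

## 2. Matrix form of the dynamics and its discretization

### 2.1. Formulation of the dynamics

Let $E\in C^3(\mathbb R^d)$, $F=-\nabla E$ and $H=-\nabla^2E=H^\top$, and let $1\le k\le d-1$. For a matrix $U=[x,v_1,\dots,v_k]\in\mathbb R^{d\times(k+1)}$ define

$$
\begin{aligned}
P_0&=I-xx^\top-2\sum_{j=1}^kv_jv_j^\top, & g_0&=P_0F(x),\\
P_i&=I-xx^\top-v_iv_i^\top-2\sum_{j=1}^{i-1}v_jv_j^\top,\quad & g_i&=P_iH(x)v_i+xv_i^\top F(x),\quad 1\le i\le k .
\end{aligned}
$$

The constrained saddle dynamics of [11, 15] is $dx/dt=\alpha g_0$, $dv_i/dt=\beta g_i$. As in both theorems of [15], we take $\alpha=\beta>0$. With $G(U)=[g_0,g_1,\dots,g_k]$ the system becomes

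$$
\frac{dU}{dt}=\beta G(U),\qquad U(0)=U_0\in\mathcal M:=\{U\in\mathbb R^{d\times(k+1)}:U^\top U=I\}. \tag{2.1}
$$

The condition $U_0\in\mathcal M$ says that $x(0)\in S^{d-1}$ and that the $v_i(0)$ are orthonormal and tangent to the sphere. This is the setting of [15]; see (2.2) and (2.6) there, at the initial time.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

**Assumption A.** There are constants $L_1,L_2\ge0$ such that, for all $x,x'\in S^{d-1}$,

$$
\|F(x)-F(x')\|+\|H(x)-H(x')\|\le L_1\|x-x'\|,\qquad \|F(x)\|+\|H(x)\|\le L_2 .
$$

This is Assumption A of [15] without its linear growth condition, which we do not need.

For a matrix $Z=[z_0,\dots,z_k]$ we also use the largest column norm $\|Z\|_c:=\max_i\|z_i\|$. It satisfies

$$
\|AZ\|_c\le\|A\|\,\|Z\|_c,\qquad \|Z\|\le\sqrt{k+1}\,\|Z\|_c , \tag{2.2}
$$

where the second inequality holds because the spectral norm is at most the Frobenius norm.

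### 2.2. Numerical scheme

Let $\tau=T/N$, $t_n=n\tau$ and $U_n=[x_n,v_{1,n},\dots,v_{k,n}]$. Starting from $U_0$, the scheme of [15] computes, for $1\le n\le N$ and $1\le i\le k$,

$$
\left\{
\begin{aligned}
&\tilde U_n=[\tilde x_n,\tilde v_{1,n},\dots,\tilde v_{k,n}]=U_{n-1}+\beta\tau\,G(U_{n-1}),\\
&x_n=\tilde x_n/\|\tilde x_n\|,\qquad \hat v_{i,n}=\tilde v_{i,n}-(\tilde v_{i,n}^\top x_n)x_n,\\
&v_{i,n}=\frac1{Y_{i,n}}\Big(\hat v_{i,n}-\sum_{j=1}^{i-1}(\hat v_{i,n}^\top v_{j,n})v_{j,n}\Big),
\end{aligned}
\right. \tag{2.3}
$$

where $Y_{i,n}=\big(\|\hat v_{i,n}\|^2-\sum_{j=1}^{i-1}(\hat v_{i,n}^\top v_{j,n})^2\big)^{1/2}$ is the length of the vector in parentheses.

Each $v_{j,n}$ is orthogonal to $x_n$, so $\hat v_{i,n}^\top v_{j,n}=\tilde v_{i,n}^\top v_{j,n}$. The vector in parentheses is therefore $\tilde v_{i,n}$ minus its components along $x_n,v_{1,n},\dots,v_{i-1,n}$. In other words, the last two lines of (2.3) are the Gram–Schmidt process applied to all $k+1$ columns of $\tilde U_n$:

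$$
U_n=\operatorname{GS}(\tilde U_n),\qquad \tilde U_n=U_{n-1}+\beta\tau\,G(U_{n-1}). \tag{2.4}
$$

Recall that $\operatorname{GS}(W)\in\mathcal M$ is defined whenever $W$ has linearly independent columns, and that $W=\operatorname{GS}(W)R$ for an upper triangular $R$ with positive diagonal.

## 3. Auxiliary estimates

The first lemma says that $G$ is tangent to $\mathcal M$, bounded and Lipschitz. Set

$$
\Lambda:=L_1+5\sqrt{k+1}\,L_2 .
$$

**Lemma 1.** *Under Assumption A, all $U,U'\in\mathcal M$ satisfy*

$$
U^\top G(U)+G(U)^\top U=0, \tag{3.1}
$$

$$
\|G(U)\|_c\le L_2,\qquad \|G(U)-G(U')\|_c\le\Lambda\|U-U'\|_c . \tag{3.2}
$$

*Proof.* Write $F=F(x)$ and $H=H(x)$, and mark quantities evaluated at $U'$ by a prime. Orthonormality and the symmetry of $H$ give, for $1\le i\le k$ and $1\le j<i$,

$$
x^\top g_0=v_i^\top g_i=0,\qquad x^\top g_i=v_i^\top F=-v_i^\top g_0,\qquad v_j^\top g_i=-v_j^\top Hv_i=-v_i^\top g_j .
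$$

This is (3.1).

For $0\le i\le k$ we have $P_i=I-UD_iU^\top$, where $D_i$ is a constant diagonal matrix with entries in $\{0,1,2\}$. Thus $P_i$ is symmetric with eigenvalues in $\{1,0,-1\}$. Hence $\|P_i\|\le1$ and $\|g_i\|\le\|H\|+\|F\|\le L_2$.

Let $\delta=\|U-U'\|_c$. By (2.2),

$$
\|P_i-P_i'\|=\|(U-U')D_iU^\top+U'D_i(U-U')^\top\|\le4\sqrt{k+1}\,\delta .
$$

So $g_0-g_0'=(P_0-P_0')F+P_0'(F-F')$ has norm at most $\Lambda\delta$. For $i\ge1$,

$$
\begin{aligned}
g_i-g_i'={}&(P_i-P_i')Hv_i+P_i'H(v_i-v_i')+(x-x')v_i^\top F+x'(v_i-v_i')^\top F\\
&+P_i'(H-H')v_i'+x'(v_i')^\top(F-F').
\end{aligned}
$$

The first line on the right has norm at most $\big((4\sqrt{k+1}+1)\|H\|+2\|F\|\big)\delta\le5\sqrt{k+1}\,L_2\delta$. The second has norm at most $L_1\delta$. ∎

The second lemma bounds the three corrections together.

**Lemma 2.** *Let $U\in\mathcal M$, and let $Z\in\mathbb R^{d\times(k+1)}$ satisfy $U^\top Z+Z^\top U=0$. Then $W=U+Z$ has linearly independent columns, and*

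$$
\|W-\operatorname{GS}(W)\|_c\le\sqrt{k+1}\,\|Z\|_c^2 .
$$

*Proof.* Since $W^\top W=I+Z^\top Z$, we have $\|Wy\|\ge\|y\|$ for all $y$. Hence the columns of $W$ are independent, and we may write $W=\operatorname{GS}(W)R$. From $\|Ry\|=\|Wy\|\ge\|y\|$ we get $\|R^{-\top}\|=\|R^{-1}\|\le1$. Multiplying $R^\top R=I+Z^\top Z$ on the left by $R^{-\top}$ gives

$$
R-R^{-\top}=R^{-\top}Z^\top Z. \tag{3.3}
$$

The matrix $R^{-\top}$ is lower triangular with diagonal entries $1/r_{ii}>0$. Compare $R-I$ with $R-R^{-\top}$ entry by entry:

- above the diagonal they agree;
- below the diagonal $R-I$ vanishes;
- on the diagonal $|r_{ii}-1|\le|r_{ii}-1|(1+1/r_{ii})=|r_{ii}-1/r_{ii}|$.

Now $W-\operatorname{GS}(W)=\operatorname{GS}(W)(R-I)$, and $\operatorname{GS}(W)$ preserves lengths. Therefore, by (3.3) and (2.2),

$$
\|W-\operatorname{GS}(W)\|_c=\|R-I\|_c\le\|R-R^{-\top}\|_c\le\|Z\|\,\|Z\|_c\le\sqrt{k+1}\,\|Z\|_c^2 . \qquad ∎
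$$

The lemmas also show that both trajectories exist and lie in $\mathcal M$. By (3.1), the $C^1$ vector field $G$ is tangent to the compact manifold $\mathcal M$, so the solution of (2.1) is defined and stays in $\mathcal M$ for all $t\ge0$. If $U_{n-1}\in\mathcal M$, then (3.1) and Lemma 2 show that (2.4) defines $U_n\in\mathcal M$, whatever the value of $\tau$.

## 4. Index-dependent error estimate

Let $e_n^x=x(t_n)-x_n$ and $e_n^{v_i}=v_i(t_n)-v_{i,n}$, and put

$$
\varepsilon_n:=\|U(t_n)-U_n\|_c=\max\big\{\|e_n^x\|,\|e_n^{v_1}\|,\dots,\|e_n^{v_k}\|\big\}.
$$

What remains is the classical convergence argument for Euler's method (see, e.g., [4]), with one extra term.

**Theorem 1.** *Let Assumption A hold, and let $U_0\in\mathcal M$ and $\alpha=\beta>0$. Then, for every step size $\tau=T/N$,*

$$
\varepsilon_n\le L_2\beta\big(\exp(\Lambda\beta t_n)-1\big)\tau,\qquad 1\le n\le N. \tag{4.1}
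$$

*In particular, $\|e_n^x\|+\sum_{i=1}^k\|e_n^{v_i}\|\le (k+1)L_2\beta\big(\exp(\Lambda\beta T)-1\big)\tau$.*

*Proof.* Put $h=\beta\tau$. By (2.1) and (2.4),

$$
U(t_n)-U_n=U(t_{n-1})-U_{n-1}+\beta\int_{t_{n-1}}^{t_n}\big(G(U(s))-G(U_{n-1})\big)\,ds+(\tilde U_n-U_n).
$$

The first bound in (3.2) gives $\|U(s)-U_{n-1}\|_c\le\varepsilon_{n-1}+\beta L_2(s-t_{n-1})$ on $[t_{n-1},t_n]$. By the second, the integral term has norm at most $\Lambda h\varepsilon_{n-1}+\frac12\Lambda L_2h^2$. Lemma 2 with $Z=hG(U_{n-1})$ gives

$$
\|\tilde U_n-U_n\|_c\le\sqrt{k+1}\,L_2^2h^2\le\tfrac12\Lambda L_2h^2 .
$$

Thus $\varepsilon_n\le(1+\Lambda h)\varepsilon_{n-1}+\Lambda L_2h^2$, that is,

$$
\varepsilon_n+L_2h\le(1+\Lambda h)(\varepsilon_{n-1}+L_2h).
$$

Since $\varepsilon_0=0$ and $(1+\Lambda h)^n\le\exp(\Lambda\beta t_n)$, we obtain (4.1). ∎

This contains [15, Theorem 1], without the step size condition $\sqrt2\beta L_2\tau\le1-\theta$ imposed there.

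## 5. Index-robust error estimate

Following [15], define the averaged norm $\|e_n^v\|_A=\frac1k\sum_{i=1}^k\|e_n^{v_i}\|$. Since (4.1) is explicit in $k$, the index-robust estimate follows by substitution.

**Theorem 2.** *Let Assumption A hold and let $U_0\in\mathcal M$. Given $Q_0>0$, set*

$$
K=(L_1+8L_2)T,\qquad Q=2L_2KQ_0^2\exp(KQ_0).
$$

*If $0<\alpha=\beta\le Q_0/\sqrt k$, then for every step size $\tau=T/N$,*

$$
\|e_n^x\|+\|e_n^v\|_A\le\frac{Q\tau}{\sqrt k}\le Q\tau,\qquad 1\le n\le N. \tag{5.1}
$$

*If moreover $\beta\le Q_0/k$, then*

$$
\|e_n^x\|+\sum_{i=1}^k\|e_n^{v_i}\|\le\frac{Q\tau}{\sqrt k},\qquad 1\le n\le N. \tag{5.2}
$$

*The constant $Q$ depends only on $L_1$, $L_2$, $T$ and $Q_0$.*

*Proof.* Since $5\sqrt{k+1}\le8\sqrt k$, we have $\Lambda\beta t_n\le K\sqrt k\,\beta\le KQ_0$. Applying $\exp(a)-1\le a\exp(a)$ in (4.1) yields

$$
\varepsilon_n\le L_2K\exp(KQ_0)\sqrt k\,\beta^2\tau .
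$$

The left-hand side of (5.1) is at most $2\varepsilon_n$, and $\beta^2\le Q_0^2/k$. The left-hand side of (5.2) is at most $2k\varepsilon_n$, and in that case $\beta^2\le Q_0^2/k^2$. ∎

Because $Q_0/k\le Q_0/\sqrt k$, the estimate (5.1) contains [15, Theorem 2], which is (1.1).

**Remark 1.** The condition $\beta\le Q_0/k$ is described in [15, Remark 1] as necessary for the proof given there. By (5.1), the estimate itself holds under a weaker condition. By (5.2), the averaging can be dropped when the original condition is kept.

## 6. Concluding remarks

We have proved both error estimates of [15] by one argument. The tangency relation (3.1) and Lemma 2 replace Lemmas 1–4 and 6 of that paper, including the induction adapted from [14, Lemma 4.2]. Measuring the position and the directions in one norm removes the coupled error inequalities and the Gronwall lemma with memory [15, Lemma 5]. Since the constants are explicit, index-robustness needs no second round of estimates. The scheme is unchanged, and numerical tests of its first-order accuracy can be found in [15, Section 5].

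As in [15], the results concern a finite time interval, and uniformity in $k$ is understood with $L_1$ and $L_2$ fixed and with the relaxation parameters decreasing as $k$ grows. For fixed $\beta$, the bound (4.1) still grows with $k$, and we make no claim of uniformity in that regime.
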